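\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\def\rset{\mathbb R}
\def\Xset{\mathsf X}
\def\S{\mathcal S}
\def\M{\mathcal M}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\ts{\theta_\star^{(n)}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\begin{document}

\title[Network estimation with missing nodes]{An elementary proof of the rate of convergence for partially observed Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Atchad\'e's rate of convergence for the penalized pseudo-likelihood estimator of a Markov random field with missing nodes. The probabilistic part consists of Hoeffding's inequality and one Chernoff bound on a finite grid. The argument gives a finite-sample statement, needs curvature only near the true network structure, and does not use the second-moment assumption of the original theorem.
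\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Penalized pseudo-likelihood is a standard method for estimating a large sparse network from independent observations of a Markov random field (\cite{hoefling09,ravikumar10}). In the auto-models that go back to \cite{besag74}, the law of each variable given the others is an exponential family, parametrized by one row of a symmetric matrix $\theta_\star$. When some nodes are not observed, the remaining variables need not follow an auto-model, and an estimator that ignores this is biased.

The main result of \cite{atchade11}, Theorem 1.4 of that paper, measures the effect. With $n$ observations of $p_n$ nodes, the $\ell^2$ error is at most of order
\[\alpha_n^{-1}\Big(\sqrt{a_n\log p_n/n}+b_n\tau_n\Big),\]
where $a_n$ is a sparsity level, $\alpha_n$ bounds the expected curvature from below, and $b_n\tau_n$ accounts for the missing nodes. The proof there peels the parameter space into dyadic shells. On each shell it applies a maximal inequality for empirical processes, which rests on chaining with brackets, and evaluates an entropy integral. A later article (\cite{atchade14}) gives an error bound for discrete fields with the $\ell^1$ penalty. Another familiar route to such rates bounds the loss from below through its empirical Hessian at the true parameter (\cite{bach10,vuffray19}). Entrywise control of that Hessian requires $a_n\sqrt{\log p_n/n}$ to be small compared with $\alpha_n$, which the theorem does not assume.

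Our purpose is to prove the theorem without empirical process theory. We write the loss as a linear term plus a remainder. The linear term involves only $p_n^2$ averages of bounded variables. The remainder is nonnegative, and it is enough to know that its empirical mean is not much less than \emph{half} its expectation. Over a grid of $N$ points, such a statement costs $(\log N)/n$ in place of $\sqrt{(\log N)/n}$. One crude grid then suffices.

The ingredients are not new. The treatment of the nonnegative remainder on a net is the idea of \cite{carmon24}, who used it for empirical risk minimization in stochastic convex optimization; their argument is the closest to ours. The use of convexity in place of peeling comes from \cite{vandegeer08}. The pairing of a sup-norm bound on the score with restricted curvature follows \cite{negahban12}. The bound on the bias is that of \cite{atchade11}, and we prove it again. What we add is that these steps, run on a grid of sparse matrices, give the stated rate for every bounded interaction and for possibly non-convex penalties.

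Section \ref{setting} describes the model and Section \ref{rate} states the results. The complete proof of the main theorem occupies Sections \ref{facts}--\ref{proofmain}. Section \ref{proofrank} proves a complement on which that theorem does not depend.

\subsection{The setting}\label{setting}

Let $\Xset$ be a compact subset of a Euclidean space, with a finite nonzero Borel measure $\rho$. Throughout, $A:\Xset\to\rset$ and $B:\Xset^2\to\rset$ are bounded and measurable, $B$ is symmetric, and $B_0(u)=B(u,u)$. The nodes form a countably infinite set $\S$. For $u\in\Xset$ and $x\in\Xset^\S$, put $B_{s,s}(u,x)=B_0(u)$, and $B_{s,\ell}(u,x)=B(u,x_\ell)$ if $\ell\neq s$.

The true structure $\theta_\star:\S^2\to\rset$ is symmetric with absolutely summable rows. We let $X=\{X_s,\ s\in\S\}$ be a random field in which $X_s$, given that the other variables equal $x$, has a $\rho$-density proportional to
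\[\exp\Big\{A(u)+\sum_{\ell\in\S}\theta_\star(s,\ell)B_{s,\ell}(u,x)\Big\}.\]
Independent copies $X^{(1)},\ldots,X^{(n)}$ of $X$ are observed on a set $D_n$ of $p_n$ nodes. We have $D_n\uparrow\S$, so that $p_n\to\infty$.

Let $\M^{(n)}$ be the space of symmetric matrices indexed by $D_n$, and $\ts$ the restriction of $\theta_\star$ to $D_n$. A matrix in $\M^{(n)}$ has $d_n=p_n(p_n+1)/2$ coordinates, one for each unordered pair $\{s,\ell\}$, with $s=\ell$ allowed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to these coordinates. We also use the row norms
\[|\theta|_s\eqdef\sum_{\ell\in D_n}|\theta(s,\ell)|,\qquad\text{which satisfy}\qquad \sum_{s\in D_n}|\theta|_s\leq2\|\theta\|_1.\]
The fitted conditional densities leave out the missing nodes:
\[f^{(s)}_\theta(u\vert x)\propto\exp\Big\{A(u)+\sum_{\ell\in D_n}\theta(s,\ell)B_{s,\ell}(u,x)\Big\},\qquad\theta\in\M^{(n)}.\]
The estimator $\hat\theta_n$ is any measurable maximizer over $\M^{(n)}$ of
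\[Q_n(\theta)\eqdef\sum_{i=1}^n\sum_{s\in D_n}\log f^{(s)}_\theta(X_s^{(i)}\vert X^{(i)})-\sum_{\{s,\ell\}}q_{\lambda_n}(|\theta(s,\ell)|).\]
The penalty obeys the standing condition of \cite{atchade11}.

\begin{itemize}
\item[\textbf{A1}] Each $q_\lambda:[0,\infty)\to[0,\infty)$ is continuous, vanishes at $0$ and is differentiable on $(0,\infty)$. There is a constant $c_q$ with $|q_\lambda'(y)|\leq c_q\lambda$ for all $\lambda,y>0$.
\end{itemize}

\subsection{Rate of convergence}\label{rate}

The interaction with the missing nodes is measured by
\[\beta_{n,s}\eqdef\sum_{\ell\notin D_n}|\theta_\star(s,\ell)|,\qquad b_n\eqdef\Big(\sum_{s\in D_n}\beta_{n,s}^2\Big)^{1/2}.\]
Given $a_n,\tau_n>0$, let $\M^{(n)}(a_n)$ consist of the matrices with at most $a_n$ nonzero coordinates. Let $\M^{(n)}(a_n,\tau_n)$ consist of those $\theta\in\M^{(n)}(a_n)$ for which
\[\sum_{s\in D_n:\ \beta_{n,s}>0}|\theta|_s^2\leq\tau_n^2\|\theta\|_2^2.\]
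Both sets are stable under scaling, and $\|\theta\|_1\leq\sqrt{a_n}\|\theta\|_2$ on them. The expected curvature at $\theta'$ in the direction $\theta$ is
\[V_n(\theta',\theta)\eqdef\sum_{s\in D_n}\PE\Big[\textsf{Var}_{U\sim f^{(s)}_{\theta'}(\cdot\vert X)}\Big(\sum_{\ell\in D_n}\theta(s,\ell)B_{s,\ell}(U,X)\Big)\Big].\]

\begin{itemize}
\item[\textbf{A2}] For all large $n$ there is $\alpha_n>0$ with $V_n(\theta',\theta)\geq\alpha_n\|\theta\|_2^2$ for all $\theta,\theta'\in\M^{(n)}$.
\end{itemize}
We write
\[\hat v_n\eqdef\hat\theta_n-\ts,\qquad\epsilon_n\eqdef\sqrt{\frac{\log p_n}{n}},\qquad r_n\eqdef\frac{\alpha_n}{\sqrt{a_n}\,\epsilon_n+b_n\tau_n}.\]

\begin{theo}\label{main}
Assume A1--A2. Suppose that $c_q\lambda_n\leq\Lambda\sqrt{n\log p_n}$ for a constant $\Lambda$ and all large $n$, and that $\hat v_n\in\M^{(n)}(a_n,\tau_n)$ with probability tending to one. Then, for a constant $M$ depending only on $\|B\|_\infty$ and $\Lambda$,
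\[\PP\big(r_n\|\hat\theta_n-\ts\|_2\geq M\big)\longrightarrow0.\]
In particular $r_n\|\hat\theta_n-\ts\|_2=O_p(1)$. The same holds if A2 is required only for $\theta'$ in the ball
\begin{equation}\label{ball}
\|\theta'-\ts\|_1\leq M\sqrt{a_n}/r_n.
\end{equation}
\end{theo}
\begin{proof}
The proof is in Section \ref{proofmain}.
\end{proof}

\begin{rem}\label{remsource}
This contains Theorem 1.4 of \cite{atchade11}, with the same $r_n$. Our A2 is the first half of assumption A3 there. The second half bounds the $L^2$ norm of the log pseudo-likelihood ratio by $\alpha_n'\|\theta\|_2$, and that theorem also asks for $a_n\epsilon_n=O(\alpha_n')$. We assume neither.
\end{rem}

We deduce the theorem from a finite-sample bound, which uses curvature only along short sparse segments.

\begin{theo}\label{finite}
Assume A1, and fix $n$ with $p_n\geq3$ and $c_q\lambda_n\leq\Lambda\sqrt{n\log p_n}$. Set $K=\max(1,2\|B\|_\infty)$ and $C=105K^2+4\Lambda$. Suppose that $\alpha_n,\delta>0$ satisfy
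\begin{equation}\label{local}
V_n(\ts+\theta,\theta)\geq\alpha_n\|\theta\|_2^2\quad\text{for all }\theta\in\M^{(n)}(a_n,\tau_n)\text{ with }\|\theta\|_2\leq\delta,
\end{equation}
and
\begin{equation}\label{radius}
\alpha_n\delta\geq C\big\{(1+a_n\epsilon_n)\sqrt{a_n}\,\epsilon_n+b_n\tau_n\big\}.
\end{equation}
Then $\PP\big(\hat v_n\in\M^{(n)}(a_n,\tau_n),\ \|\hat v_n\|_2\geq\delta\big)\leq2/p_n$.
\end{theo}
\begin{proof}
The proof is in Section \ref{prooffinite}.
\end{proof}

Say that $B$ has \emph{finite rank} if $B(u,y)=\sum_{j=1}^m\psi_j(u)\chi_j(y)$ for bounded measurable functions $\psi_j,\chi_j$. This covers every finite $\Xset$ and every product interaction.

\begin{prop}\label{rank}
If $B$ has finite rank, Theorem \ref{finite} holds without the factor $1+a_n\epsilon_n$ in (\ref{radius}), for a constant $C$ depending only on $B$ and $\Lambda$.
\end{prop}
\begin{proof}
The proof is in Section \ref{proofrank}.
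\end{proof}

\subsubsection{Comment on A2}

The local versions matter, because A2 cannot hold for literally all $\theta'$: a Lipschitz function is not strongly convex on a whole line (let $L\to\infty$ in (\ref{growth}) below). The example in \cite{atchade11} accordingly verifies it on a bounded parameter set. None of our proofs uses curvature outside a bounded set.

The version on the ball (\ref{ball}) can be met. Suppose that $V_n(\ts,\theta)\geq\alpha_{n,0}\|\theta\|_2^2$ for all $\theta$. If $\|\theta'-\ts\|_1\leq1$, then $f^{(s)}_{\theta'}\geq e^{-K}f^{(s)}_{\ts}$. A variance is the least second moment about a constant, so the inequality of A2 holds at such $\theta'$ with $\alpha_n=e^{-K}\alpha_{n,0}$. This unit ball eventually contains (\ref{ball}) when $a_n\epsilon_n+\sqrt{a_n}b_n\tau_n=o(\alpha_{n,0})$.

As the proof shows, curvature on (\ref{ball}) forces $a_n\epsilon_n\leq1$. Under the narrower condition (\ref{local}) we still obtain the rate $r_n$ if $a_n\epsilon_n=O(1)$, and with no growth condition if $B$ has finite rank. In the remaining case the first term of the bound carries the factor $1+a_n\epsilon_n$, which is $O(1+\alpha_n')$ under the hypotheses recalled in Remark \ref{remsource}. As we read it, the original argument incurs such a factor too: its final bound on the empirical process is proportional to $\alpha_n'$, so its last step needs $\alpha_n'$ to be bounded. We do not know whether the factor can be removed for arbitrary $B$ under (\ref{local}) alone.

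\section{Proofs}

Fix $n$ with $p_n\geq3$. We drop the index $n$ from $D,p,d,a,\tau,b,\alpha,\epsilon,\beta_s$ and $\hat v$. For a function $F$ on $\Xset^\S$, write $PF=\PE F(X)$ and $P_nF=n^{-1}\sum_{i=1}^nF(X^{(i)})$.

\subsection{Some basic facts on the pseudo-likelihood}\label{facts}

For $s\in D$, let $\nu_{s,x}$ be the law with density $f^{(s)}_{\ts}(\cdot\vert x)$. Center the sufficient statistics under this law:
\[\phi_{s,\ell}(u,x)\eqdef B_{s,\ell}(u,x)-\int B_{s,\ell}(\cdot,x)\,d\nu_{s,x},\qquad h_\theta^{(s)}\eqdef\sum_{\ell\in D}\theta(s,\ell)\phi_{s,\ell}.\]
These functions do not depend on the coordinate $x_s$ of $x$, and $|\phi_{s,\ell}|\leq K$, $|h^{(s)}_\theta|\leq K|\theta|_s$. The ratio $f^{(s)}_{\ts+\theta}/f^{(s)}_{\ts}$ equals $e^{h^{(s)}_\theta}/\int e^{h^{(s)}_\theta}d\nu_{s,x}$. Hence
\begin{equation}\label{split}
\sum_{s\in D}\log\frac{f^{(s)}_{\ts}(x_s\vert x)}{f^{(s)}_{\ts+\theta}(x_s\vert x)}=R_\theta(x)-S_\theta(x),
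\end{equation}
where the linear term and the remainder are
\[S_\theta(x)\eqdef\sum_{s\in D}h^{(s)}_\theta(x_s,x),\qquad R_\theta(x)\eqdef\sum_{s\in D}\log\int e^{h^{(s)}_\theta(u,x)}\nu_{s,x}(du).\]

The function $t\mapsto\log\int e^{th^{(s)}_\theta}d\nu_{s,x}$ and its derivative vanish at $0$. Its second derivative is the variance of $h^{(s)}_\theta(\cdot,x)$ under $f^{(s)}_{\ts+t\theta}(\cdot\vert x)$. Convexity and Taylor's formula therefore give
\begin{gather}
0\leq R_{t\theta}\leq tR_\theta\qquad(0\leq t\leq1),\label{convex}\\
PR_\theta=\int_0^1(1-t)\,V_n(\ts+t\theta,\theta)\,dt.\label{taylor}
\end{gather}
Finally, $e^h\leq e^{\|h-h'\|_\infty}e^{h'}$ shows that $h\mapsto\log\int e^h d\nu_{s,x}$ is $1$-Lipschitz for the supremum norm. Summing over $s$ yields
\begin{equation}\label{lip}
|R_\theta-R_{\theta'}|\leq2K\|\theta-\theta'\|_1,\qquad\text{and so}\qquad0\leq R_\theta\leq2K\|\theta\|_1.
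\end{equation}

\subsection{Finite-sample bound: proof of Theorem \ref{finite}}\label{prooffinite}

\subsubsection{Preliminaries}

We need one lemma for each term of (\ref{split}).

\begin{lemma}\label{linear}
With probability at least $1-1/p$, every $\theta\in\M^{(n)}(a,\tau)$ satisfies
\[P_nS_\theta\leq\big(6K\sqrt a\,\epsilon+K^2b\tau\big)\|\theta\|_2.\]
\end{lemma}

\begin{proof}
Put $Y_{s,\ell}(x)=\phi_{s,\ell}(x_s,x)$. We first bound its mean. Fix $s$ and $x$, and let
\[g(u)=\sum_{k\notin D}\theta_\star(s,k)B(u,x_k),\qquad\text{so that}\qquad|g|\leq K\beta_s.\]
Let $\nu^t$ be the probability measure proportional to $e^{tg}\nu_{s,x}$. Then $\nu^1$ is the true conditional law of $X_s$ given the other variables. The function $t\mapsto\int\phi_{s,\ell}(\cdot,x)\,d\nu^t$ vanishes at $0$. Its derivative is the covariance of $\phi_{s,\ell}(\cdot,x)$ and $g$ under $\nu^t$, which is at most $K^2\beta_s$ in absolute value. Taking $t=1$ and averaging over $x$ gives $|PY_{s,\ell}|\leq K^2\beta_s$.

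By the inequality of \cite{hoeffding63}, an average of $n$ independent variables in $[-K,K]$ differs from its mean by more than $y$ with probability at most $2e^{-ny^2/(2K^2)}$. Apply this with $y=3K\epsilon$ to the $p^2$ pairs $(s,\ell)$. Outside an event of probability at most $2p^{-5/2}\leq1/p$, all pairs satisfy $|P_nY_{s,\ell}|\leq3K\epsilon+K^2\beta_s$. Then
\[P_nS_\theta\leq\sum_{s\in D}(3K\epsilon+K^2\beta_s)|\theta|_s\leq6K\epsilon\|\theta\|_1+K^2b\tau\|\theta\|_2,\]
by the Cauchy--Schwarz inequality over the nodes with $\beta_s>0$. It remains to use $\|\theta\|_1\leq\sqrt a\|\theta\|_2$.
\end{proof}

\begin{lemma}\label{remainder}
Fix $L>0$. With probability at least $1-1/p$, every $\theta\in\M^{(n)}(a)$ with $\|\theta\|_1\leq L$ satisfies
\[PR_\theta\leq2P_nR_\theta+40KL\epsilon(1+a\epsilon).\]
\end{lemma}

\begin{proof}
The case $a<1$ is trivial. Otherwise, replacing $a$ by $\min(\lfloor a\rfloor,d)$ only strengthens the claim, so let $a$ be an integer in $[1,d]$. Put $H=2KL$.

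Let $G$ be the set of $w\in\M^{(n)}(a)$ with $\|w\|_1\leq L$ whose coordinates are integer multiples of $L/n$. Each such $w$ is a sum of $a$ matrices, each of which is zero or has one nonzero coordinate, taking one of $2n$ values. Thus $|G|\leq(2dn+1)^a\leq(p^3n)^a$.

For $w\in G$ we have $0\leq R_w\leq H$ by (\ref{lip}). Since $e^{-y}\leq1-y/2$ on $[0,1]$,
\[Pe^{-R_w/H}\leq1-\frac{PR_w}{2H}\leq e^{-PR_w/(2H)}.\]
By independence, $\exp\{\frac nH(\frac12PR_w-P_nR_w)\}$ has mean at most $1$. Markov's inequality and a union bound show that, with probability at least $1-1/p$,
\begin{equation}\label{grid}
PR_w\leq2P_nR_w+\frac{2H}{n}\log(p|G|)\qquad\text{for all }w\in G.
\end{equation}
From $a\leq p^2$ and $\log y\leq y$ we get
\[a\log n=2a\log a+2a\log(\sqrt n/a)\leq4a\log p+2\sqrt n.\]
As $\log p\geq1$, it follows that $n^{-1}\log(p|G|)\leq8a\epsilon^2+2\epsilon$.

Now take $\theta$ as in the statement, and round its coordinates toward zero to obtain $w\in G$ with $\|\theta-w\|_1\leq aL/n$. By (\ref{lip}), $|R_\theta-R_w|\leq Ha/n\leq Ha\epsilon^2$. So (\ref{grid}) gives
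\[PR_\theta\leq2P_nR_\theta+3Ha\epsilon^2+2H(8a\epsilon^2+2\epsilon)\leq2P_nR_\theta+20H\epsilon(1+a\epsilon).\qedhere\]
\end{proof}

\subsubsection{Proof of Theorem \ref{finite}}

Take $L=\sqrt a\,\delta$. The conclusions of the two lemmas hold together with probability at least $1-2/p$. On that event, suppose that $\hat v\in\M^{(n)}(a,\tau)$ and $\|\hat v\|_2\geq\delta$. We derive a contradiction.

By A1, the penalties at $\hat\theta_n$ and $\ts$ differ by at most $c_q\lambda_n\|\hat v\|_1\leq n\Lambda\sqrt a\,\epsilon\|\hat v\|_2$. Since $Q_n(\hat\theta_n)\geq Q_n(\ts)$, identity (\ref{split}) and Lemma \ref{linear} give
\[P_nR_{\hat v}\leq P_nS_{\hat v}+\Lambda\sqrt a\,\epsilon\|\hat v\|_2\leq\eta\|\hat v\|_2,\qquad\eta\eqdef(6K+\Lambda)\sqrt a\,\epsilon+K^2b\tau.\]
Let $\theta=\delta\hat v/\|\hat v\|_2$. Then $\theta\in\M^{(n)}(a,\tau)$ and $\|\theta\|_1\leq L$, and (\ref{convex}) gives $P_nR_\theta\leq\eta\delta$. This step uses the convexity of the remainder only, so the penalty may be non-convex.

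Since $V_n$ is quadratic in its second argument, (\ref{local}) applied to $t\theta$ gives $V_n(\ts+t\theta,\theta)\geq\alpha\delta^2$ for $0<t\leq1$. By (\ref{taylor}) and Lemma \ref{remainder},
\[\tfrac12\alpha\delta^2\leq PR_\theta\leq2\eta\delta+40K(1+a\epsilon)\sqrt a\,\epsilon\,\delta.\]
Therefore $\alpha\delta\leq(104K^2+4\Lambda)\{(1+a\epsilon)\sqrt a\,\epsilon+b\tau\}$, which contradicts (\ref{radius}).\qed

\subsection{Rate of convergence: proof of Theorem \ref{main}}\label{proofmain}

Let $n$ be large, and set $M=2C$, $\delta=M/r_n$ and $L=\sqrt a\,\delta$. We use A2 only on the ball (\ref{ball}), whose radius is $L$. This gives (\ref{local}), because the matrices $\theta$ in (\ref{local}) have $\|\theta\|_1\leq L$.

Next, let $\theta$ have a single nonzero coordinate, equal to $L$. By A2, (\ref{taylor}) and (\ref{lip}),
\begin{equation}\label{growth}
\tfrac12\alpha L^2\leq PR_\theta\leq2KL.
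\end{equation}
Since $\alpha\delta=M(\sqrt a\,\epsilon+b\tau)$, we find $Ma\epsilon\leq\alpha L\leq4K\leq M$. Thus $1+a\epsilon\leq2$, and (\ref{radius}) holds. By Theorem \ref{finite},
\[\PP\big(r_n\|\hat v_n\|_2\geq M\big)\leq\frac2{p_n}+\PP\big(\hat v_n\notin\M^{(n)}(a_n,\tau_n)\big),\]
and both terms tend to zero.\qed

\subsection{Interactions of finite rank: proof of Proposition \ref{rank}}\label{proofrank}

For this complement we replace Lemma \ref{remainder} by the contraction argument of \cite{vandegeer08}, applied to one row at a time. Let $\sigma_i,\sigma_{ij}$ be independent uniform signs, independent of the sample. We use four standard facts. The second is Corollary 4 of \cite{maurer16}, and the others are in \cite{boucheron13}.
\begin{enumerate}
\item[(i)] For a bounded class of measurable functions $F$, separable in the supremum norm, $\PE\sup_F(P-P_n)F\leq\frac2n\PE\sup_F\sum_i\sigma_iF(X^{(i)})$.
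\item[(ii)] If $F_1,\ldots,F_n:\rset^k\to\rset$ are $\kappa$-Lipschitz for the Euclidean norm and $T\subset(\rset^k)^n$ is bounded, then $\PE\sup_{z\in T}\sum_i\sigma_iF_i(z_i)\leq\sqrt2\,\kappa\,\PE\sup_{z\in T}\sum_{i,j}\sigma_{ij}z_{ij}$.
\item[(iii)] If $|y_{i\ell}|\leq1$, then $\PE\max_{\ell\leq p}|\sum_{i\leq n}\sigma_iy_{i\ell}|\leq\sqrt{2n\log(2p)}$.
\item[(iv)] If a function $W$ of $n$ independent variables changes by at most $\gamma$ when one variable is changed, then $\PP(W>\PE W+y)\leq e^{-2y^2/(n\gamma^2)}$ for $y>0$.
\end{enumerate}

Below, $c$ denotes constants that depend only on a fixed decomposition of $B$. Fix $s\in D$ and $\xi>0$. Let $R^{(s)}_\theta$ be the term of index $s$ in $R_\theta$, and
\[W_{s,\xi}=\sup_{|\theta|_s\leq\xi}(P-P_n)R^{(s)}_\theta.\]
Put $\psi_0=B_0$, $z_0=\theta(s,s)$, and $z_j=\sum_{\ell\in D\setminus\{s\}}\theta(s,\ell)\chi_j(x_\ell)$ for $1\leq j\leq m$. Then
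\[h^{(s)}_\theta(u,x)=\sum_{j=0}^mz_j\Big(\psi_j(u)-\int\psi_j\,d\nu_{s,x}\Big).\]
So for each $x$, $R^{(s)}_\theta(x)$ is a $c$-Lipschitz function of $(z_0,\ldots,z_m)$. Each $z_j$ is a linear form in row $s$ of $\theta$, with coefficients bounded by $c$. Applying (i), and then (ii) and (iii) conditionally on the sample, gives $\PE W_{s,\xi}\leq c\xi\epsilon$.

Since $0\leq R^{(s)}_\theta\leq K\xi$, we may use (iv) with $\gamma=K\xi/n$ and $y=2K\xi\epsilon$. This gives $W_{s,\xi}\leq c\xi\epsilon$ outside an event of probability at most $p^{-8}$. With probability at least $1-1/p$, the bound holds for all $s\in D$ and all $\xi\in\{L/p,2L/p,\ldots,L\}$ at once.

If $\|\theta\|_1\leq L$, choose $\xi_s$ in this list with $|\theta|_s\leq\xi_s\leq|\theta|_s+L/p$. Then $\sum_s\xi_s\leq3L$, whence
\[PR_\theta\leq P_nR_\theta+cL\epsilon\leq2P_nR_\theta+cL\epsilon.\]
This is Lemma \ref{remainder} with $c$ in place of $40K(1+a\epsilon)$. The proof of Theorem \ref{finite} now applies with that substitution.\qed

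\end{document}
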